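# Complete Lyapunov functions for stochastic differential equations with Lipschitz coefficients

Claude

*Autonomous unpublished manuscript*

**Keywords** Complete Lyapunov function, Chain recurrence, Stochastic differential equation, Degenerate elliptic operator, Differential inequality constraints

**MSC2020** 37B25, 37B35, 60H10; 35J70, 93E15

**Abstract**

We prove Conley's fundamental theorem for the generator $L$ of an Itô equation in $\mathbb R^d$ with bounded Lipschitz coefficients, on any compact set $D$. The noise may degenerate arbitrarily. For $2<p\le\infty$, a point is called chain-recurrent if perturbations that are arbitrarily small in $L^p$ bring the process back with probability arbitrarily close to one. We construct a deterministic function $V$, of class $C^k$ for all integers $k<p$, with $LV=0$ on the chain-recurrent set and $LV<0$ on the rest of $D$. It is constant on each chain component. If $p>2d$, it separates the components, and its values on them form a nowhere dense set. Almost every path that stays in $D$ converges to a single component. An example shows that smoothness $k>p$ is impossible in general. The main tool is a nonlinear mollifier for non-strict second-order differential inequalities that are stable under perturbation of the drift.

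## 1 Introduction

Let $L$ be a linear differential operator and $H$ a Sobolev space with a reproducing kernel on a bounded domain $\Omega\subset\mathbb R^d$. Giesl, Hafstein, Suhr and Wendland [14] discretize the problem

$$
\begin{cases}\text{minimize}&\|v\|_H\\ \text{subject to}&Lv(x)=r(x),\quad x\in\Gamma,\\ &Lv(x)\le b(x),\quad x\in\Omega\setminus\Gamma\end{cases}\tag{1}
$$

by meshfree collocation. They prove convergence provided that some $V_0\in H$ satisfies the constraints. Their application is the orbital derivative $Lv=f\cdot\nabla v$, where $V_0$ comes from a smooth complete Lyapunov function [13]. Such a function has $LV=0$ on the chain-recurrent set and $LV<0$ elsewhere.

The convergence theorem allows operators of higher order, and this raises the question of which other operators have complete Lyapunov functions. We consider the Itô equation

$$dX_t=f(X_t)\,dt+\sum_{i=1}^Qg_i(X_t)\,dW^i_t\tag{2}$$

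with generator

$$Lv=f\cdot\nabla v+\frac12\sum_{i=1}^Qg_i^T(D^2v)g_i.\tag{3}$$

The inequality $Lv\le0$ now says that $v(X_t)$ is a supermartingale.

We show that Conley's theorem holds for (3) on every compact set $D$ if the coefficients are bounded and Lipschitz. No ellipticity, bracket condition, stability or invariance is assumed. For each $p\in(2,\infty]$ we define a chain-recurrent set $\mathcal R_p\subset D$ and prove the following.

- There is a function $V$, of class $C^k$ for all integers $k<p$, with $LV=0$ on $\mathcal R_p$ and $LV<0$ on $D\setminus\mathcal R_p$. For $p>2d$ it has all the properties that Conley requires of a complete Lyapunov function (Theorem 3.2).
- Almost every path that remains in $D$ converges to one chain component (Theorem 3.3).
- Smoothness $k>p$ cannot be achieved in general (Proposition 4.1).

For $g_i=0$ and $p=\infty$ we recover the smooth version of Conley's theorem. With noise, $\mathcal R_p$ depends on $p$, in a way that reflects the stability of $p$-th moments.

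The main difficulty is regularity on $\mathcal R_p$, where the inequality $LV\le0$ leaves no room for approximation errors. For an ODE one can flatten a Lyapunov function near its neutral values by composing it with an increasing function. For (3) only concave compositions preserve the inequality in general. We introduce instead a nonlinear mollifier whose errors are absorbed exactly by a small perturbation of the drift (Theorem 2.2).

Smooth versions of Conley's theorem [8] for ODEs are proved in [4, 12, 15]. Measuring pseudo-orbits in a norm other than the supremum goes back to Easton [11]. The case $p=2$ without noise corresponds to weak KAM theory and to Bernard's $C^{1,1}$ subsolutions [3]; see the survey [5]. Liu [20] constructed complete Lyapunov functions for random dynamical systems. These depend on the realization of the noise, and so do not give a function $V_0$ for (1).

Converse Lyapunov theorems for stochastic systems, such as [7, 17, 19, 21], start from a set that is assumed to be stable. The long-term behaviour of a class of diffusions that degenerate on the boundary is classified in [1]. Our chain components are analogues of the end components of a finite Markov decision process [10]. To our knowledge, no Conley theorem for the generator of a general diffusion was available.

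Section 2 contains the regularization theorem. Section 3 develops chain recurrence for (2), proves the main results and returns to (1). Examples follow in Section 4 and conclusions in Section 5.

## 2 Regularization of differential inequalities

Throughout, $f,g_1,\dots,g_Q\colon\mathbb R^d\to\mathbb R^d$ are bounded and Lipschitz, $D\ne\emptyset$ is compact, and $2<p\le\infty$. Locally Lipschitz coefficients can be cut off outside a neighborhood of $D$. We write $B(x,r)$ for the open ball, and $C^k_b$ for the $C^k$ functions on $\mathbb R^d$ with bounded derivatives of orders $0,\dots,k$. We set $\mathcal C_p=\bigcap_{k<p}C_b^k$, where $k$ runs over integers.

For $w\in\mathbb R^d$ and $\varepsilon>0$ let

$$L_wv=Lv+w\cdot\nabla v,\qquad c_\varepsilon(x,w)=\left(\frac{|w|+\operatorname{dist}(x,D)}{\varepsilon}\right)^p,$$

with the convention that $a^\infty=0$ for $0\le a<1$ and $a^\infty=\infty$ for $a\ge1$. A positive multiple of $c_\varepsilon$ is again of this form. Since $(a+a')^p\le(2a)^p+(2a')^p$, we have

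$$c_\varepsilon(y,w')\le c_{\varepsilon/2}(x,w)+\left(\frac{2(|x-y|+|w-w'|)}{\varepsilon}\right)^p.\tag{4}$$

**Definition 2.1** *A function $V\in C_b^2$ is a robust supersolution if there is $\varepsilon>0$ such that $L_wV(x)\le c_\varepsilon(x,w)$ for all $x,w\in\mathbb R^d$.*

Optimizing over $w$ gives $LV\le-c|\nabla V|^{p/(p-1)}$ on $D$ for some $c>0$, the exponent being $1$ if $p=\infty$. In particular,

$$LV\le0\text{ on }D,\qquad\nabla V(x)=0\text{ if }x\in D\text{ and }LV(x)=0.\tag{5}$$

A function $u$ is semiconcave if $u-C|x|^2$ is concave for some $C$. By Alexandrov's theorem, it then has a second-order Taylor expansion at almost every point. This defines $L_wu$ almost everywhere.

**Theorem 2.2** *Let $u\colon\mathbb R^d\to\mathbb R$ be bounded, Lipschitz and semiconcave, let $h\colon\mathbb R^d\to\mathbb R$ be bounded, and assume that*

$$L_wu(x)\le c_\varepsilon(x,w)+h(x)\quad\text{for almost all }x\text{ and all }w.$$

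*Then for every sufficiently small $\rho>0$ there is $V\in\mathcal C_p$ such that, for all $x$ and $w$,*

$$\inf_{B(x,\rho)}u\le V(x)\le u(x),\qquad L_wV(x)\le c_{\varepsilon/2}(x,w)+\sup_{B(x,\rho)}h.$$

The case $h=0$ shows that no strictness is needed. By comparison, Krylov's method of shaking the coefficients [18] leaves a small error in the inequality, and Richberg's technique [16] starts from a strict inequality. The proof uses the doubling of variables known from viscosity solutions [9], with an integral in place of the usual infimum.

PROOF: After adding a constant and multiplying by a positive number, we may assume $0\le u\le\frac12$.

**Step 1: Construction.** For $0<\rho<1$ put

$$\Theta(r)=\begin{cases}(r/\rho)^p,&p<\infty,\\ \exp(2\rho^{-1/2}-2r^{-1/2}),&p=\infty,\end{cases}\qquad\kappa(r)=\frac{r\Theta'(r)}{\Theta(r)}=\begin{cases}p,&p<\infty,\\r^{-1/2},&p=\infty.\end{cases}$$

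Then $\Theta$ is increasing, $\Theta(\rho)=1$, and $\kappa\ge1$ on $(0,\rho]$.

Let $k$ be the largest integer below $p$, or any integer $k\ge2$ if $p=\infty$. Choose $k<s'<s<\min(p,k+1)$ and an integer $N\ge4d$ with $N(p-s)>sd$. For $p=\infty$ take $N=4d$, so that the construction does not depend on $k$.

Let $\psi(q)=(q-1)^Ne^{-1/(q-1)}$ for $q>1$ and $\psi(q)=0$ otherwise. This function is smooth, and differentiation shows that

$$N\psi\le q\psi',\qquad(\psi')^2\le2\psi\psi'',\qquad|q^l\psi^{(l)}|\le C_{l,\gamma}(\psi+\psi^\gamma)\tag{6}$$

for all $l\in\mathbb N$ and $0<\gamma<1$.

Fix a smooth function $n\colon\mathbb R^d\to[\frac12,\infty)$ with $n(z)=|z|$ for $|z|\ge1$ and $|z|\le n(z)\le1$ for $|z|\le1$. For $0<\delta<\rho$ let $\langle z\rangle=\delta\,n(z/\delta)$. For $t\le1$ define

$$F(x,t)=\int_{\mathbb R^d}\psi\left(\frac{t-u(y)}{\Theta(\langle x-y\rangle)}\right)dy.$$

We abbreviate

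$$z=x-y,\qquad S=t-u(y),\qquad m=-\log\Theta(\langle z\rangle),\qquad q=Se^m,\qquad\kappa=\kappa(\langle z\rangle).$$

The integrand is non-zero only where $q>1$. There we have $\Theta(\langle z\rangle)<S\le1$ and $|z|<\rho$. Hence $F$ is smooth, and by (6)

$$F_t=\int\psi'(q)e^m\,dy\ge\int\frac{\psi(q)}S\,dy\ge F,\tag{7}$$

where $F_t=\partial F/\partial t$. Below, constants $C$ may depend on $\rho$ and $k$, but not on $\delta$, $x$, $t$ or $w$.

**Step 2: Level sets of $F$.** We claim that

$$F(x,t)\le2\quad\Longrightarrow\quad t-u(y)\le C\langle x-y\rangle^s\ \text{ for all }y.\tag{8}$$

Let $\ell\ge1$ be a Lipschitz constant of $u$. Suppose that $a=\langle x-y\rangle\le1$ and $t-u(y)\ge a^s$. On $B(y,a^s/(2\ell))$ we have $t-u\ge a^s/2$ and $\langle x-\cdot\rangle\le2a$. Therefore

$$2\ge c\,a^{sd}\,\psi\left(\frac{a^s}{2\Theta(2a)}\right)$$

with $c>0$. The right-hand side tends to $\infty$ as $a\to0$, by the choice of $N$. So $a$ is bounded below, and (8) follows since $t-u(y)\le1$. If $p=\infty$, the same argument proves (8) for every exponent $s>1$.

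Taking $y=x$ in (8) shows that $F(x,1)>2$ for small $\delta$. Also, $F(x,t)=0$ for $t\le\inf_{B(x,\rho)}u$. By (7) and the implicit function theorem, for each $\theta\in[1,2]$ the equation $F(x,U_\theta(x))=\theta$ defines a smooth function $U_\theta$, and

$$\inf_{B(x,\rho)}u\le U_\theta(x)\le u(x)+C\delta^s.\tag{9}$$

Let $\varphi$ be a smooth probability density supported in $[1,2]$, and let $\chi(a)=\int_a^\infty\varphi$. We define

$$V_\delta(x)=\int_1^2U_\theta(x)\varphi(\theta)\,d\theta=\int_0^1\chi(F(x,t))\,dt.\tag{10}$$

The first formula will give the differential inequality, and the second the bounds on derivatives.

**Step 3: The differential inequality.** Fix $w$ and $\theta$, and suppose for the moment that $u$ is smooth. Substitute $t=U_\theta(x)$ in $S$ and $q$, and put $\Psi(x,y)=\psi(q)$. Then $\int\Psi(x,y)\,dy=\theta$ for all $x$.

Let $w'=w+K\kappa z$, where the constant $K$ is chosen below. Write $G_i=(g_i(x),g_i(y))\in\mathbb R^{2d}$ and introduce the operators

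$$T_i=G_i\cdot\nabla_{(x,y)},\qquad\mathcal G=(f(x)+w)\cdot\nabla_x+(f(y)+w')\cdot\nabla_y+\frac12\sum_iG_i^TD^2_{(x,y)}G_i,$$

where the derivatives in the last term do not act on $G_i$. We write $T=(T_1,\dots,T_Q)$.

For a smooth vector field $g$ and $\phi\in C_c^\infty$, two integrations by parts give

$$\frac12\int g^T(D^2\phi)g=-\int(\operatorname{div}g)\,g\cdot\nabla\phi-\frac12\int\left[(\operatorname{div}g)^2-\operatorname{tr}\big((Dg)^2\big)\right]\phi.$$

The second derivatives of $g$ have cancelled, so the identity extends to Lipschitz $g$ by mollification. We apply it to the $yy$-derivatives in $\mathcal G\Psi$, and integrate the other $y$-derivatives by parts once. This yields

$$0=L_w\int\Psi\,dy=\int(\mathcal G\Psi+\beta\cdot T\Psi+\alpha\Psi)\,dy,\tag{11}$$

where

$$\beta_i=\operatorname{div}g_i(y),\qquad\alpha=\operatorname{div}_y(f(y)+w')+\frac12\sum_i\left[(\operatorname{div}g_i)^2-\operatorname{tr}\big((Dg_i)^2\big)\right](y).$$

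From $q=Se^m$ we obtain $Tq=e^mTS+q\,Tm$ and

$$\mathcal Gq=e^m\mathcal GS+q\left(\mathcal Gm-\tfrac12|Tm|^2\right)+Tq\cdot Tm.$$

Hence the integrand in (11) equals

$$\psi'e^m\mathcal GS+q\psi'\left(\mathcal Gm-\tfrac12|Tm|^2\right)+\psi'\,Tq\cdot(Tm+\beta)+\tfrac12\psi''|Tq|^2+\alpha\psi.$$

Complete the square in $Tq$ and use the first two inequalities in (6). The integrand is then at least

$$\psi'e^m\mathcal GS+q\psi'E,\qquad E=\mathcal Gm-\tfrac12|Tm|^2-\tfrac1N\left(|Tm+\beta|^2+|\alpha|\right).\tag{12}$$

For $\delta\le|z|<\rho$ we have $\nabla m=-\kappa z/|z|^2$. Since $\kappa(r)/r^2$ is decreasing, we also have $D^2m\ge-\kappa|z|^{-2}I$. The Lipschitz bounds on the coefficients give

$$\mathcal Gm\ge K\kappa^2-C_1\kappa,\qquad|Tm|\le C_1\kappa,\qquad|\beta|\le C_1,\qquad|\alpha|\le Kd\kappa+C_1,$$

with $C_1$ independent of $K$ and $\rho$. As $N\ge4d$ and $\kappa\ge1$, we can fix $K$, independently of $\rho$, so that $E\ge1$ in this region. Thus

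$$q\psi'E\ge\psi'=\psi'e^m\Theta(\langle z\rangle).$$

For $|z|<\delta$ we have $|E|\le C\kappa^2\le C/\delta$. Where $q>1$, (8) gives $\Theta(\langle z\rangle)<S\le C\delta^s$. Since $s>2$, it follows that

$$q\psi'E=\psi'e^mSE\ge\psi'e^m\left(\Theta(\langle z\rangle)-C\delta\right).$$

Finally, $\mathcal GS=L_wU_\theta(x)-L_{w'}u(y)$. Inserting these estimates into (11) and (12) gives

$$L_wU_\theta(x)\le\int\omega(y)\left[L_{w'}u(y)-\Theta(\langle z\rangle)\right]dy+C\delta,\tag{13}$$

where $\omega=\psi'(q)e^m/F_t$ is a probability density on $B(x,\rho)$.

To remove the smoothness assumption, apply (13) to standard mollifications $u_j$ of $u$. They have the same range bounds and Lipschitz constant, so $C$ does not depend on $j$. For fixed $\delta$, the function $F$ and its derivatives depend continuously on $u$ in the supremum norm. Hence $L_wU_\theta(x)$ and $\omega$ converge as $j\to\infty$. By semiconcavity, $L_{w'}u_j$ is bounded above on $B(x,\rho)$, uniformly in $j$. It converges to $L_{w'}u$ wherever $u$ has a second-order Taylor expansion. Fatou's lemma gives (13) for $u$.

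Now let $\rho$ be so small that $2(1+K\kappa(\rho))\rho<\varepsilon$. Then for $|z|<\rho$

$$\left(\frac{2(1+K\kappa)|z|}{\varepsilon}\right)^p\le\Theta(\langle z\rangle);$$

the left-hand side is zero if $p=\infty$. By (4) and the assumption on $u$, the bracket in (13) is at most $c_{\varepsilon/2}(x,w)+h(y)$ for almost every $y\in B(x,\rho)$. Averaging over $\theta$, we obtain

$$L_wV_\delta(x)\le c_{\varepsilon/2}(x,w)+\sup_{B(x,\rho)}h+C\delta.\tag{14}$$

**Step 4: Derivatives.** Let $j=k+1$. We show that

$$\|D^jV_\delta\|_\infty\le C\delta^{s'-j}.\tag{15}$$

Consider $(x,t)$ with $1\le F(x,t)\le2$, and put $\lambda=\kappa/\langle z\rangle$. There is $\gamma\in(0,1)$ such that

$$\lambda^j\le C\delta^{s'-j}S^{-\gamma}\quad\text{where }q>1.\tag{16}$$

For $p<\infty$ this follows from (8) and $\langle z\rangle\ge\delta/2$, with $\gamma=s'/s$. For $p=\infty$, use (8) with exponent $3j$ and take $\gamma=\frac12$.

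Let $1\le|\mu|\le j$ and $\nu=|\mu|/j$. For $|z|<\rho$, the derivatives of $m$ of order $l\geq 1$ are bounded by $C\lambda^l$. So (6) and (16) give

$$|\partial_x^\mu\psi(q)|\le C\lambda^{|\mu|}(\psi+\psi^\gamma)\le C\delta^{(s'-j)\nu}\left(1+S^{-\nu}\psi\right)\quad\text{where }q>1.$$

By Hölder's inequality and (7),

$$\int S^{-\nu}\psi\,dy\le F^{1-\nu}F_t^\nu\le2F_t^\nu.$$

Since $F_t\ge1$, we conclude that

$$|\partial_x^\mu F|\le C\left(\delta^{s'-j}F_t\right)^{|\mu|/j}.$$

By the chain rule, every $x$-derivative of $\chi(F)$ of order $j$ is bounded by $C\delta^{s'-j}F_t$ on $\{1\le F\le2\}$, and it vanishes elsewhere. Since $\int_{\{1\le F\le2\}}F_t\,dt=1$, the second formula in (10) gives (15).

**Step 5: The limit $\delta\to0$.** Compare the constructions for $\delta$ and $\delta/2$. Their integrands agree for $|z|\ge\delta$. Let $t=U_\theta(x)$ for one of the two. By (8), both integrands vanish on $|z|\le\delta$ at the level $t-C\delta^s$. At that level the two functions $F$ therefore coincide and are at most $\theta$. So the other function $U_\theta$ is at least $t-C\delta^s$ at $x$. By symmetry,

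$$\|V_\delta-V_{\delta/2}\|_\infty\le C\delta^s\le C\delta^{s'}.$$

The Landau–Kolmogorov inequality $\|D^l\phi\|_\infty\le C\|\phi\|_\infty^{1-l/j}\|D^j\phi\|_\infty^{l/j}$ and (15) now give

$$\|D^l(V_\delta-V_{\delta/2})\|_\infty\le C\delta^{s'-l},\qquad0\le l\le k.$$

As $s'>k$, the functions $V_\delta$ converge in $C^k_b$ along $\delta=2^{-i}$. The limit $V$ belongs to $\mathcal C_p$, and (9) and (14) give the stated inequalities. $\square$

## 3 Complete Lyapunov functions

### 3.1 Chain recurrence

A *pseudo-trajectory* of (2) is a continuous adapted solution of

$$dY_t=(f(Y_t)+w_t)\,dt+\sum_ig_i(Y_t)\,dW_t^i,$$

where the control $w$ is bounded and progressively measurable. The filtered probability space is arbitrary, subject to the usual conditions, and $Y_0$ may be random. The *defect* of $Y$ on $(s,t)$ is the random variable

$$\Delta(s,t)=\big\||w|+\operatorname{dist}(Y,D)\big\|_{L^p(s,t)}.$$

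**Definition 3.1** *For $x,y\in D$ we write $x\rightsquigarrow y$ if for every $\delta>0$ there is a pseudo-trajectory with $|Y_0-x|\le\delta$ and*

$$\mathbb P\big(\text{there is }t\ge1\text{ with }|Y_t-y|\le\delta\text{ and }\Delta(0,t)\le\delta\big)\ge1-\delta.$$

*The chain-recurrent set is $\mathcal R_p=\{x\in D:x\rightsquigarrow x\}$. For $x,y\in\mathcal R_p$ we write $x\sim y$ if $x\rightsquigarrow y$ and $y\rightsquigarrow x$.*

**Theorem 3.2** *Let $f,g_1,\dots,g_Q$ be bounded and Lipschitz, let $D$ be compact, and let $2<p\le\infty$. Then $\mathcal R_p$ is compact, and $\sim$ is an equivalence relation with compact classes, called chain components. There is a function $V$, belonging to $C_b^k$ for every integer $k<p$, with the following properties.*

1. *$LV<0$ on $D\setminus\mathcal R_p$, while $LV=0$ and $\nabla V=0$ on $\mathcal R_p$.*
2. *If $x,y\in\mathcal R_p$ and $x\rightsquigarrow y$, then $V(y)\le V(x)$, with equality if and only if $x\sim y$.*
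3. *If $p>d$, then $V(\mathcal R_p)$ is nowhere dense.*
4. *If $p>2d$, then the non-empty sets $V^{-1}(a)\cap\mathcal R_p$, $a\in\mathbb R$, are exactly the chain components.*

**Theorem 3.3** *Under the same assumptions, the following hold.*

1. *A solution of (2) that starts in a chain component almost surely stays in it.*
2. *Let $Y$ be a pseudo-trajectory. Consider the event that $Y_t\in D$ for all large $t$ and $\|w\|_{L^p(t,\infty)}\to0$ as $t\to\infty$. Almost surely on this event, all limit points of $Y_t$ lie in a single chain component.*

The second statement includes the solutions of (2), for which $w=0$. It is a counterpart of the limit set theorem for asymptotic pseudo-trajectories [2], with noise that does not fade.

**Remark 3.4** Let $g_i=0$ and $p=\infty$, and let $I$ be the union of all complete orbits in $D$. Then $\mathcal R_\infty$ is Conley's chain-recurrent set of the flow on $I$, with the same components.

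Indeed, a jump of size $\delta$ can be spread over a unit of time with defect $O(\delta)$. So chains in $I$ give pseudo-trajectories. Conversely, if $x\rightsquigarrow y\rightsquigarrow x$, the same device gives periodic curves with defect $O(\delta)$ that pass close to $x$ and $y$. By the Arzelà–Ascoli theorem, as $\delta\to0$ their pieces of any fixed duration become uniformly close to orbit segments in $I$. This produces the required chains in $I$.

### 3.2 Robust supersolutions

We will characterize chain recurrence through robust supersolutions. The first lemma gives one direction.

**Lemma 3.5** *Let $x\rightsquigarrow y$, and let $X$ solve (2) with $X_0=x$. Then almost surely $X_t\in D$ for all $t\in[0,1]$. Moreover, every robust supersolution $V$ satisfies*

$$V(y)\le V(x)+\mathbb E\int_0^1LV(X_t)\,dt\le V(x).$$

*If $x\in\mathcal R_p$, then almost surely $LV(X_t)=0$ and $V(X_t)=V(x)$ for all $t\in[0,1]$.*

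PROOF: We may assume $V\ge0$. Let $\varepsilon$ be as in Definition 2.1, let $\delta<\varepsilon$, and take $Y$ as in Definition 3.1. Define

$$\tau=\inf\{t\ge1:|Y_t-y|\le\delta\},\qquad\zeta=\inf\{t:\Delta(0,t)>\delta\}.$$

Then $\Delta(0,\zeta)\le\delta$, and the event $G=\{\tau<\infty,\ \tau\le\zeta\}$ has probability at least $1-\delta$.

Apply Itô's formula up to the time $\tau\wedge\zeta\wedge T$ and let $T\to\infty$. Since $V\geq 0$ and $c_\varepsilon-L_wV\ge0$, Fatou's lemma gives

$$\mathbb E\left[1_G\left(V(Y_\tau)-\int_0^1L_{w_t}V(Y_t)\,dt\right)\right]\le\mathbb EV(Y_0)+(\delta/\varepsilon)^p.\tag{17}$$

Realize $X$ with the same Brownian motion as $Y$; its law does not depend on $\delta$. We have

$$\int_0^{1\wedge\zeta}\big(|w_t|+\operatorname{dist}(Y_t,D)\big)dt\le\delta,$$

so Gronwall's lemma gives $\mathbb E\sup_{t\le1\wedge\zeta}|X_t-Y_t|^2\le C\delta^2$. Letting $\delta\to0$ shows that $\int_0^1\operatorname{dist}(X_t,D)\,dt=0$ almost surely. It also turns (17) into the first inequality. The second follows from (5).

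If $y=x$, both inequalities are equalities, so $LV(X_t)=0$ on $[0,1]$. By (5) also $\nabla V(X_t)=0$, and Itô's formula gives $V(X_t)=V(x)$. $\square$

For the converse we attach to a pseudo-trajectory the weight

$$Z_t=\exp\left(-\big(\Delta(0,t)/\varepsilon\big)^p\right).$$

For $p=\infty$ this is the indicator of $\{\Delta(0,t)<\varepsilon\}$. The weight is non-increasing, $Z_0=1$, and it is multiplicative under concatenation of paths.

**Lemma 3.6** *Suppose that $x\rightsquigarrow y$ fails. Then there are $\delta,\varepsilon\in(0,1)$ such that every pseudo-trajectory with $|Y_0-x|\le\delta$ satisfies*

$$\mathbb E\sup_{t\ge1}Z_t1_{\{|Y_t-y|\le\delta\}}\le1-\delta/2.\tag{18}$$

*Suppose in addition that $y=x$, and let $Y$ be any pseudo-trajectory. Let $\tau_0$ be its first time in $\overline B(x,\delta)$, and $\tau_{j+1}$ its first time $t\ge\tau_j+1$ in this ball. Then*

$$\mathbb E\sum_{j:\,\tau_j<\infty}Z_{\tau_j}\le2/\delta.\tag{19}$$

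PROOF: Choose $\delta$ for which the condition in Definition 3.1 fails, and then $\varepsilon$ with $\exp(-(\delta/\varepsilon)^p)\le\delta/2$. The event in that definition has probability less than $1-\delta$. Outside it, the supremum in (18) is at most $\delta/2$. This proves (18).

Let $a_j=\mathbb E[Z_{\tau_j}1_{\{\tau_j<\infty\}}]$ and suppose $a_j>0$. The density $Z_{\tau_j}1_{\{\tau_j<\infty\}}/a_j$ is measurable at time $\tau_j$. Under the corresponding probability measure, $Y_{\tau_j+\cdot}$ is therefore a pseudo-trajectory starting in $\overline B(x,\delta)$. By (18), $a_{j+1}\le(1-\delta/2)a_j$, and (19) follows. $\square$

Let $A_1,A_2\subset\mathbb R^d$ be open. On the canonical Wiener space, with $Y_0=y$, we define

$$J(y,w)=\mathbb E\left[\int_0^\infty Z_t1_{A_1}(Y_t)\,dt+\sup_{t\ge0}Z_t1_{A_2}(Y_t)\right],\qquad v(y)=\sup_wJ(y,w),\tag{20}$$

where the supremum is over all controls.

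Solutions depend continuously on $y$, in probability and locally uniformly in time. The functions $1_{A_1}$, $1_{A_2}$ and $a\mapsto\exp(-a^p)$ are lower semicontinuous. By Fatou's lemma, so is each $J(\cdot,w)$. Hence $v$ is lower semicontinuous, and by Lindelöf's theorem there are controls $w^1,w^2,\dots$ with

$$v=\sup_jJ(\cdot,w^j).\tag{21}$$

Use a constant control up to time $t$. Then continue with the best of $w^1,\dots,w^n$ for the point $Y_t$, driven by the increments of $W$ after time $t$. Letting $n\to\infty$ gives the usual half of the dynamic programming principle, cf. [6]: for every constant control,

$$v(y)\ge\mathbb E\left[\int_0^tZ_s1_{A_1}(Y_s)\,ds+Z_tv(Y_t)\right].\tag{22}$$

**Lemma 3.7** *Assume that $v$ is bounded, and let $\delta>0$. Then there is a robust supersolution $V\in\mathcal C_p$ with*

$$\inf_{B(x,\delta)}v\le V(x)\le v(x)\quad\text{for all }x,$$

*and with $LV(x)\le-1$ whenever $x\in D$ and $B(x,\delta)\subset A_1$.*

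PROOF: Let $M>0$ be an upper bound for $v$. Put $\Pi(z)=M(|z|/\rho)^l$, where $l=p$ if $p<\infty$ and $l=4$ otherwise, and $\rho<\delta/2$ is chosen below. Define

$$u(x)=\min_y\big(v(y)+\Pi(x-y)\big).$$

Minimizers exist and satisfy $|x-y|\le\rho$. So $\inf_{\overline B(x,\rho)}v\le u(x)\le v(x)$. On each unit ball, $u$ is an infimum of functions with uniformly bounded $C^2$ norms. Hence $u$ is Lipschitz and semiconcave.

Let $x$ be a point at which $u$ has a second-order Taylor expansion, let $y$ be a minimizer, and put $z=x-y$. For $w\in\mathbb R^d$ let $w'=w+Kz$. Let $X$ and $Y$ start at $x$ and $y$, with the constant controls $w$ and $w'$ and the same Brownian motion. Then

$$u(X_t)\le v(Y_t)+\Pi(X_t-Y_t),\quad\text{with equality at }t=0.\tag{23}$$

We expand the three expectations as $t\to0$. Since $u$ is bounded and $\mathbb E|X_t-x|^4=O(t^2)$,

$$\mathbb Eu(X_t)=u(x)+tL_wu(x)+o(t).$$

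By Itô's formula and the Lipschitz bounds, the derivative of $\mathbb E\Pi(X_t-Y_t)$ at $t=0$ is at most $(C-lK)\Pi(z)$, with $C$ independent of $\rho$ and $K$. Fix $K$ with $C-lK\le-1$.

If $c_\varepsilon(y,w')<\infty$, then $\mathbb E(1-Z_t)\le tc_\varepsilon(y,w')+o(t)$. For $p=\infty$ this holds because $Y$ leaves a fixed ball about $y$ before time $t$ with probability $O(t^2)$. So (22) gives

$$\mathbb Ev(Y_t)\le v(y)+t\big(Mc_\varepsilon(y,w')-1_{A_1}(y)\big)+o(t).$$

Together with (23), these expansions imply

$$L_wu(x)\le Mc_\varepsilon(y,w')-1_{A_1}(y)-\Pi(z).$$

This is also true if $c_\varepsilon(y,w')=\infty$. Choose $\rho$ with $2(1+K)\rho<\varepsilon$. Then (4) gives

$$L_wu(x)\le Mc_{\varepsilon/2}(x,w)-\inf_{\overline B(x,\rho)}1_{A_1}.$$

The lemma follows from Theorem 2.2, applied with a radius smaller than $\delta/2$. $\square$

**Proposition 3.8** *Let $\mathcal V$ be the set of robust supersolutions in $\mathcal C_p$.*

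1. *A point $x\in D$ belongs to $\mathcal R_p$ if and only if $LV(x)=0$ for all $V\in\mathcal V$.*
2. *Let $x\in\mathcal R_p$ and $y\in D$. Then $x\rightsquigarrow y$ if and only if $V(y)\le V(x)$ for all $V\in\mathcal V$.*

PROOF: Lemma 3.5 gives "only if" in both statements.

Let $x\in D\setminus\mathcal R_p$, and take $\delta,\varepsilon$ from Lemma 3.6. In (20) choose $A_1=B(x,\delta)$ and $A_2=\emptyset$. Every time at which $Y$ is in $A_1$ lies in one of the intervals $[\tau_j,\tau_j+1)$. So (19) gives $v\le2/\delta$. By Lemma 3.7 there is $V\in\mathcal V$ with $LV(x)\le-1$.

Now let $x\in\mathcal R_p$ and suppose that $x\rightsquigarrow y$ fails. Take $\delta,\varepsilon$ from Lemma 3.6, and choose $A_1=\emptyset$ and $A_2=B(y,\delta)$. Then $v\le1$, with equality on $A_2$. Lemma 3.7 gives $V\in\mathcal V$ with $V\le v$ and $V(y)=1$.

Let $X$ solve (2) with $X_0=x$. By Lemma 3.5 it stays in $D$ up to time $1$, so $Z_1=1$. Continue it with the best of the controls $w^1,\dots,w^n$ from (21). Then (18) gives

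$$\mathbb E\max_{j\le n}J(X_1,w^j)\le1-\delta/2.$$

Letting $n\to\infty$ and using Lemma 3.5 again, we find

$$V(x)=\mathbb EV(X_1)\le\mathbb Ev(X_1)\le1-\delta/2<V(y).\qquad\square$$

### 3.3 Proofs of the main theorems

PROOF OF THEOREM 3.2: Choose $V_1,V_2,\dots\in\mathcal V$ such that the pairs $(V_j|_D,LV_j|_D)$ are dense, in the supremum norm, among all such pairs from $\mathcal V$. By Proposition 3.8,

$$\mathcal R_p=\{x\in D:LV_j(x)=0\text{ for all }j\},\tag{24}$$

and for $x,y\in\mathcal R_p$

$$x\rightsquigarrow y\iff V_j(y)\le V_j(x)\text{ for all }j.\tag{25}$$

So $\mathcal R_p$ is compact, and $\sim$ is an equivalence relation with compact classes.

Choose $a_j>0$ such that $\sum_ja_j\|V_j\|_{C_b^k}<\infty$ for each integer $k<p$. For any $t_j\in(0,a_j]$, the function $V=\sum_jt_jV_j$ belongs to $\mathcal C_p$. It has properties 1 and 2 by (5), (24) and (25).

Sard's theorem says that the critical values of a real-valued $C^n$ function on an open subset of $\mathbb R^n$ form a null set. If $p>d$, then $V(\mathcal R_p)$ is therefore a compact null set, which proves 3.

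Let $p>2d$, and choose the $t_j$ independently and uniformly in $[0,a_j]$. Let $E_j$ be the event that some $x,y\in\mathcal R_p$ satisfy $V_j(x)\ne V_j(y)$ and $V(x)=V(y)$. It is measurable, being the projection of a countable union of compact sets.

Fix all $t_i$ with $i\ne j$, and put $\widetilde V=\sum_{i\ne j}t_iV_i$. On $E_j$, the number $t_j$ is a value of

$$\Phi(x,y)=-\frac{\widetilde V(x)-\widetilde V(y)}{V_j(x)-V_j(y)}$$

at a point of $\mathcal R_p\times\mathcal R_p$. The function $\Phi$ is $C^{2d}$ on an open subset of $\mathbb R^{2d}$, and by (5) such a point is critical. The theorems of Sard and Fubini show that $E_j$ has probability zero.

Take positive coefficients outside all the events $E_j$. For $x,y\in\mathcal R_p$, the equation $V(x)=V(y)$ then implies $V_j(x)=V_j(y)$ for all $j$, that is, $x\sim y$. This proves 4. $\square$

PROOF OF THEOREM 3.3: Let $X_0=x\in\mathcal R_p$. By Lemma 3.5, almost surely $X_t\in D$, $LV_j(X_t)=0$ and $V_j(X_t)=V_j(x)$ for all $j$ and all $t\in[0,1]$. So $X_t\sim x$ by (24) and (25). The Markov property extends this to all $t\geq0$.

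On the event in statement 2 we have $\Delta(n,\infty)\to0$ as $n\to\infty$. Let $x\in D\setminus\mathcal R_p$, and apply (19) to $Y_{n+\cdot}$ for $n\in\mathbb N$. On $\{\Delta(n,\infty)<\varepsilon\}$ the weights are at least $e^{-1}$. Almost surely on this set, only finitely many $\tau_j$ are therefore finite, and $Y$ eventually avoids $B(x,\delta)$. Countably many such balls cover $D\setminus\mathcal R_p$. Hence all limit points lie in $\mathcal R_p$.

Let $\varepsilon_j$ belong to $V_j$ as in Definition 2.1, and put $\zeta=\inf\{t\ge n:\Delta(n,t)>\varepsilon_j/2\}$. The process

$$V_j(Y_{t\wedge\zeta})-\int_n^{t\wedge\zeta}c_{\varepsilon_j}(Y_s,w_s)\,ds,\qquad t\ge n,$$

is a bounded supermartingale, and the integral is bounded and monotone. On our event, $\zeta=\infty$ for large $n$. So each $V_j(Y_t)$ converges almost surely there. By (25), all limit points are equivalent. $\square$

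### 3.4 The minimization problem

We can now supply the function $V_0$ required by [14, Theorem 2.5] for the operator (3).

**Corollary 3.9** *Let $\Omega$ be a bounded Lipschitz domain and $D=\overline\Omega$. Let $\sigma>d/2+3$ be an integer, let $p>\sigma$, and assume in addition that $f,g_i\in C^{\sigma-2}(\overline\Omega)$. Then the constraints of (1) are satisfied by some $V_0\in H^\sigma(\Omega)$ in each of the following cases:*

1. *$\Gamma=\{x_0\}$ with $x_0\in\Omega\setminus\mathcal R_p$, $r\equiv-1$ and $b\equiv0$.*
2. *$\Gamma=\emptyset$, and $b\le0$ is continuous on $\overline\Omega$ with support disjoint from $\mathcal R_p$.*

*Let $H=H^\sigma(\Omega)$ carry an equivalent norm given by a translation-invariant positive definite kernel. Use pairwise distinct collocation points at which $f,g_1,\dots,g_Q$ do not all vanish, with fill distances in $\Gamma$ and $\Omega\setminus\Gamma$ tending to zero. Then (1) has a unique solution, and the solutions of the discretized problems converge to it in $H$.*

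PROOF: The function $V$ of Theorem 3.2 belongs to $H^\sigma(\Omega)$. Take $V_0=V/|LV(x_0)|$ in the first case and a large multiple of $V$ in the second. The operator $L\colon H^\sigma(\Omega)\to H^{\sigma-2}(\Omega)$ is bounded, and the collocation points are regular for $L$. The last assertion is therefore [14, Theorem 2.5] for an operator of order two. $\square$

As in [14], we do not claim that the minimizer itself is a complete Lyapunov function.

## 4 Examples

### 4.1 Non-degenerate and tangential noise

If the noise is uniformly elliptic, every solution almost surely leaves $D$. Then $\mathcal R_p=\emptyset$ by Theorem 3.3. The theory is thus of interest for degenerate noise. This case also shows why a positive probability of return would be the wrong requirement in Definition 3.1.

Next, add the Stratonovich noise $(-x_2,x_1)\circ dW$ to the two-orbit system of [14, Section 4.1]. Take $D=\overline B(0,1.2)$ and cut off the coefficients outside a larger disc. In polar coordinates $(r,\vartheta)$ the generator is

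$$L=-r\left(r^2-\tfrac14\right)(r^2-1)\,\partial_r+\partial_\vartheta+\tfrac12\partial_\vartheta^2.$$

Along a pseudo-trajectory, $r^2$ satisfies its deterministic equation up to an error $O(|w|)$. On each invariant circle the process is recurrent. Hence $\mathcal R_\infty$ has three components: the origin and the circles $r=\frac12$ and $r=1$.

### 4.2 Multiplicative noise and optimal regularity

Let $d=Q=1$, $D=[-1,1]$ and $a>\frac12$. On $[-2,2]$ put

$$g(x)=x(1-|x|),\qquad f(x)=\begin{cases}-ax,&x\ge0,\\ \frac12g(x)g'(x),&x<0,\end{cases}$$

and extend both functions by constants. They are bounded and Lipschitz. To the right of the origin, the linearized equation is a geometric Brownian motion. Its $p$-th moment decays exactly for $0<p<p_*:=1+2a$.

**Proposition 4.1** *For this equation the following hold.*

1. *If $k\ge p_*$ is an integer, then every $V\in C^k([-1,1])$ with $LV\le0$ is constant. In particular, $\mathcal R_\infty=[-1,1]$.*
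2. *If $2<p<p_*$, then $\mathcal R_p=[-1,0]$.*

*Consequently, for every $p>2$ and every integer $k>p$, there is an equation with bounded Lipschitz coefficients for which no $C^k$ function has property 1 of Theorem 3.2.*

PROOF: Let $V\in C^2([-1,1])$ satisfy $LV\le0$. On $(-1,0)$ we have $L=\frac12(g\,\partial_x)^2$, and the coordinate $\int dx/g$ maps this interval onto $\mathbb R$. In that coordinate $V$ is bounded and concave, hence constant. By Theorem 3.2, $[-1,0]\subset\mathcal R_p$ for all $p$.

Now suppose that $V\in C^k$ with $k\ge p_*$. Then $V'(x)=o(x^{k-1})$ as $x\downarrow0$. On $(0,1)$ we have

$$LV=\tfrac12g^2\pi\cdot(V'/\pi)',\qquad\text{where }\pi>0\text{ solves }\frac{\pi'}{\pi}=\frac{2a}{x(1-x)^2}.$$

Here $\pi(x)\sim cx^{2a}$ as $x\to0$ and $\pi(x)\to\infty$ as $x\to1$. So $V'/\pi$ is non-increasing and tends to zero at both ends of $(0,1)$. Hence $V'=0$. Together with Theorem 3.2, this proves 1.

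For $2<p<p_*$, let $V\in C_b^2$ equal $\max(x,0)^p$ on $[-2,2]$. On $[0,2]$, Young's inequality gives

$$L_wV\le-\frac p2(p_*-p)x^p+p|w|x^{p-1}\le C|w|^p.$$

On $[-2,0]$ we have $L_wV=0$. For $|x|\ge2$ we have $L_wV\le C(1+|w|)$ and $\operatorname{dist}(x,D)\ge1$. Thus $V$ is a robust supersolution with $LV<0$ on $(0,1]$. Lemma 3.5 shows that these points are not in $\mathcal R_p$, which proves 2.

For the last statement, choose $a$ with $p<p_*\le k$. $\square$

In this example all stationary distributions in $D$ are supported in $\{-1,0\}$. Nevertheless, every $C^\infty$ supersolution has $LV=0$ on the whole interval. So the supports of stationary distributions cannot replace the chain-recurrent set.

## 5 Conclusions

On a compact set, every Itô equation with bounded Lipschitz coefficients has a $C^\infty$ complete Lyapunov function with respect to $\mathcal R_\infty$. For finite $p>2$, the same construction gives a function that is strict outside $\mathcal R_p$ and of class $C^k$ for all integers $k<p$. Its set of neutral values is nowhere dense if $p>d$, and it separates the components if $p>2d$. For sufficiently smooth coefficients, these functions make the minimization method of [14] applicable to stochastic generators.

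The set $\mathcal R_p$ is exactly the common neutral set of the robust supersolutions. As for ODEs, a supersolution that is not robust may be strict on part of it. We have not treated the borderline $k=p$, exponents $p\le2$, or equality constraints on sets with interior.
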